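# Long-Run Risk-Taking and Status When Unused Conventions Are Forgotten

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals take fair gambles to tell each other apart in an anti-coordination game, many norms are equilibria. This paper selects among them by assuming that a convention can be lost when nobody in a finite generation has occasion to use it. We study stochastically stable states as, in this order, the population grows, an evenly spaced grid of consumption levels becomes fine, and a tolerance in lottery choice vanishes. In the limit, the rarest viable messages are at least as common as in any fully coordinated society. Risk-taking is therefore bounded away from zero, however many costless labels are available. If fitness is additively separable and the range of consumption is wide enough, the outcome is unique and explicit. When consumption cannot be hidden, it is uniformly distributed and status is U-shaped. When it can be understated, status is strictly increasing and convex in consumption rank.

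## 1 Introduction

A concern for rank can lead risk-averse people to gamble, as shown by Robson (1992), Becker et al. (2005), Ray and Robson (2012) and Hopkins (2018). In these models higher status goes to the richer person by assumption. Cole et al. (1992) derive such a concern from a social norm, but several norms can be equilibria. Staab (2020) proposes that both the gambles and the concern for rank come from the need to assign roles. Identical individuals must decide who leads and who follows. Fair gambles give them different consumption levels, which serve as cues in the sense of Maynard Smith and Parker (1976). He obtains a neutrally stable type that gambles and lets the richer individual lead.

Staab points to two unresolved issues. The reverse norm and more egalitarian ones are also possible. And he leaves open what happens when perception is coarse and individuals can also use costless labels, for which Herold and Kuzmics (2020) find both hierarchical and egalitarian stable structures. Both issues bear on the explanation itself. If free labels can assign roles, it is unclear why anyone should gamble. If many norms are stable, it is unclear why status should rise with consumption.

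This paper answers both questions in a model of long-run selection. A message consists of a consumption level from an evenly spaced grid and a costless label. A norm is an arbitrary rule stating, for each pair of messages, which one leads. The new ingredient is that conventions are preserved through use. Messages are lottery outcomes, so a finite generation may fail to produce some message, and the conventions concerning it may then change. Lotteries are revised when the gain from doing so exceeds a small tolerance. We first let the population grow, then refine the grid, and finally let the tolerance vanish.

There are three main results. The first holds for any smooth fitness function that is strictly concave in consumption. Call a message viable if it would be worth sending were everybody to defer to it. In the long run, the least density of viable messages is at least as high as in any society that avoids miscoordination (Proposition 1). Consequently the variance of consumption has a positive lower bound that depends neither on the number of labels nor on the cost of miscoordination.

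The other two results assume additively separable fitness and a wide enough range of consumption. If consumption cannot be hidden, it is uniformly distributed on an explicit interval around the endowment. The richest and the poorest then have the highest status (Proposition 2). If consumption can be understated, society consists of a class with equal consumption and an upper tail, and status is strictly increasing and convex in rank (Proposition 3). Within this model, the need to assign roles explains risk-taking, while the possibility of hiding consumption explains why status increases with it.

The method builds on stochastic stability (Kandori et al., 1993; Young, 1993) and on the comparison of entry and exit probabilities in Ellison (2000). Drift in unused responses is studied by Nöldeke and Samuelson (1993) and, for pre-play messages, by Kim and Sobel (1995). That rarely used forms are lost in transmission is familiar from models of language (Kirby, 2001). To my knowledge, the selection criterion and the two limit distributions are new.

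Section 2 describes the model, Section 3 states the results, and Section 4 discusses them. Proofs are in Appendix A, and two elementary facts about concave functions are in Appendix B.

## 2 The Model

Each individual has an endowment $c_0>0$. Fitness $f(c,s)$ depends on consumption $c$ and a social good $s$.

**Assumption 1.** *$f$ is strictly increasing in $s$. For each $s$, it is continuously differentiable and strictly concave in $c>0$.*

**Stage game.** Two individuals each choose to lead or to follow. If their choices differ, the leader receives $\overline s$ and the follower $\underline s$, where $\overline s>\underline s>0$. Otherwise neither receives any social good. Consumption lies in $X=[\underline c,\overline c]$, where $0<\underline c<c_0<\overline c$. Write
$$\overline f(c)=f(c,\overline s),\qquad \underline f(c)=f(c,\underline s),\qquad \Delta=\overline f-\underline f,\qquad \delta=\min_X\Delta>0 .$$

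**Messages.** There are $J$ evenly spaced *levels* in $X$, including both endpoints, and $K\ge1$ costless labels. A message $m$ consists of a displayed level $x(m)$ and a label, so there are $n=JK$ messages. We consider two cases:

- If consumption is *exposed*, consumption $c$ is compatible with the display $x$ only when $c=x$.
- If it is *concealable*, $c$ is compatible with $x$ whenever $c\ge x$.

An *outcome* is a pair $(c,m)$ in which $c$ is a level compatible with $x(m)$.

**Lotteries.** A lottery $g$ is a distribution over outcomes with mean consumption $c_0$. We write $g(m)$ for the probability of message $m$, and say that $m$ is *used* if $g(m)>0$.

To keep the state space finite, lotteries are chosen from a finite set $\mathcal L$. We require only that every lottery be within $\ell^1$-distance $n^{-2}$ of a member of $\mathcal L$ whose support is contained in its own. In particular, $\mathcal L$ contains all extreme lotteries. These have one outcome at $c_0$, or two outcomes on opposite sides of $c_0$.

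**Norms.** A norm $T$ is a tournament on the messages. For $m\ne m'$, we set $T(m,m')=1$ if $m$ leads $m'$ and $T(m,m')=0$ if it follows, with $T(m,m')+T(m',m)=1$. Each such convention is a strict equilibrium of the stage game. Norms need not be transitive.

Individuals with the same message cannot coordinate. They obtain $\underline f(c)-\kappa(c)$, where $\kappa\ge0$ is any continuous function. This includes the payoff of the symmetric mixed equilibrium.

Given $(g,T)$, the *status* of a message is the probability that it leads, $r(m)=\sum_{m'\ne m}T(m,m')g(m')$. An outcome has expected fitness
$$\pi(c,m)=\underline f(c)+\Delta(c)r(m)-\kappa(c)g(m). \tag{1}$$
Average fitness is $\bar\pi=\sum g\pi$, and the *gain* of another lottery $g'$ is $\sum g'\pi-\bar\pi$. We call $g$ a *$\tau$-equilibrium under $T$* if no lottery gains more than $\tau$.

**Timing.** Fix a tolerance $\tau>0$ and a population size $N$. A state is a pair $(g,T)$ with $g\in\mathcal L$. Each generation has three steps.

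1. The $N$ individuals draw outcomes independently from $g$.
2. Conventions between messages that were both drawn are passed on. Every norm $T'$ that agrees with $T$ on these pairs has positive probability of being the new norm.
3. If $g$ is a $\tau$-equilibrium under $T'$, it is kept. Otherwise it is replaced.

Replacement follows one of two rules:

- Under *equilibrium adjustment*, the new lottery is a $\tau$-equilibrium under $T'$.
- Under *invasion*, it is a lottery that gains more than $\tau$ against $g$ under $T'$.

In either case, every eligible member of $\mathcal L$ has positive probability. Lemma 3 shows that the first rule is well defined for large $J$. The probabilities in steps 2 and 3 may depend on the state, on the set of messages drawn and, in step 3, on $T'$. They do not depend on $N$. Forgetting can thus be arbitrarily unlikely.

**Definition (Stochastic stability).** *A state is stochastically stable if $\limsup_{N\to\infty}\mu_N(g,T)>0$ for some sequence $\mu_N$ of stationary distributions of this chain.*

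Such states exist because the state space is finite, and their total stationary probability tends to one.

## 3 Results

Assumption 1 is maintained throughout. Unless stated otherwise, results cover both exposed and concealable consumption, and both replacement rules.

### 3.1 Equilibrium & the distribution of status

As in Ray and Robson (2012), the absence of profitable gambles means that fitness lies below a line. In addition, no norm can give high status to too many people.

**Lemma 1.** *(i) A lottery is a $\tau$-equilibrium if and only if there is an affine function $L$, called a supporting line, with $\pi(c,m)\le L(c)$ for all outcomes and $L(c_0)\le\bar\pi+\tau$. For $\tau\le\delta$, all supporting lines lie in a fixed compact set.*

*(ii) For every lottery and norm, $\bar\pi\le\overline f(c_0)-\delta/2$, and*
$$\sum_m g(m)r(m)=\frac{1-\sum_m g(m)^2}{2},\qquad \sum_m g(m)\,(r(m)-z)^+\le\frac{(1-z)^2}{2}\quad(0\le z\le1).$$

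The last inequality is a weighted form of Landau's (1953) condition on tournament scores; see also Moon (1963).

For an affine $L$, the status at which consumption $c$ breaks even is
$$H_L(c)=\frac{L(c)-\underline f(c)}{\Delta(c)} .$$
Suppose $0\le\min_X H_L<1$. For each $r\in[0,1]$, the function $\underline f+r\Delta-L$ is strictly concave. Hence $\{c\in X:H_L(c)\le1\}$ is an interval $[y_-,y_+]$. On it, $H_L$ strictly decreases up to its minimiser $t_L$ and strictly increases afterwards. Define
$$\begin{array}{lll} I_L=[y_-,y_+], & \gamma_L(x)=x, & \text{if consumption is exposed},\\ I_L=[\underline c,y_+], & \gamma_L(x)=\max\{x,t_L\}, & \text{if it is concealable}, \end{array}$$
and let $h_L=H_L\circ\gamma_L$. The displays in $I_L$ are the *viable* ones.

For $x\in I_L$, the point $\gamma_L(x)$ uniquely minimises $H_L$ over consumption compatible with $x$. Moreover, $h_L<1$ in the interior of $I_L$. For $x\notin I_L$, we have $H_L(c)>1$ at every compatible $c$.

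Let $\lambda$ be the uniform distribution on $X$. Let $\Lambda_L$ be the image of the restriction of $\lambda$ to $I_L$ under $x\mapsto(\gamma_L(x),x)$.

**Definition (Society).** *A society $(\Gamma,L)$ consists of a distribution $\Gamma$ over compatible pairs $(c,x)\in X^2$ with mean consumption $c_0$, and an affine $L$ with $H_L\ge0$ on $X$, such that*
$$\int (H_L(c)-z)^+\,d\Gamma\le\frac{(1-z)^2}{2}\qquad(0\le z\le1). \tag{2}$$
*It is **coordinated** if $c=\gamma_L(x)$ almost surely and $\int H_L(c)\,d\Gamma=1/2$. Its **floor** is the largest $\rho\ge0$ with $\Gamma\ge\rho\Lambda_L$.*

Taking $z=0$ and $z=1$ in (2) gives $\int H_L\,d\Gamma\le1/2$ and $H_L(c)\le1$ almost surely. In particular, $I_L$ is well defined. The floor measures how common the rarest viable displays are. Let $\rho^*$ be the supremum of the floors of coordinated societies. It does not depend on $J$, $K$ or $\kappa$.

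**Lemma 2.** *There is an $a>0$ such that $[c_0-a,c_0+a]\subseteq I_L$ in every society. Moreover, $0<\rho^*<\infty$.*

### 3.2 Stability & rare messages

A message is absent from a generation with probability $(1-g(m))^N$. If it is viable and returns as a message to which everybody defers, the current lottery can cease to be an equilibrium. The next two lemmas show that the whole norm can then be rebuilt. The first uses the sampling argument of Althöfer (1994) and Lipton et al. (2003).

**Lemma 3.** *Fix $\tau>0$. For all large $J$ and all $K$, every norm has a $\tau$-equilibrium in $\mathcal L$ that uses at most $\sqrt n$ messages.*

Call a state $(g,T)$ *$\rho$-secure* if every used message has probability at least $\rho/n$, and $g$ is a $\tau$-equilibrium under every norm that agrees with $T$ on pairs of used messages.

**Lemma 4.** *Fix $\tau>0$ and $0<\rho<\rho^*$. For all large $J$, all $K$, every norm $T$ and every set $S$ of at most $\sqrt n$ messages, there is a $\rho$-secure state $(g^*,T^*)$ such that:*

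*(i) $T^*$ agrees with $T$ on pairs in $S$;*

*(ii) every message outside $S$ leads every message in $S$;*

*(iii) under $T^*$, the lottery $g^*$ earns at least $\underline f(c_0)+\delta/3$ against any lottery that uses only messages in $S$.*

Write $T^m$ for the norm obtained from $T$ by making $m$ lead all other messages.

**Lemma 5.** *Fix $0<\tau\le\delta/4$ and $0<\rho<\rho^*$. For all large $J$ and all $K$, the following holds in every stochastically stable state $(g,T)$. The lottery $g$ is a $\tau$-equilibrium under $T$, and also under $T^m$ whenever $g(m)\le\rho/n$.*

The threshold for $J$ does not depend on $\mathcal L$ or on the transition probabilities. Let $J_0(\tau)\ge1/\tau$ be such a threshold for $\rho=\rho^*/(1+\tau)$.

A *long-run sequence* is a sequence of stochastically stable states $(g_k,T_k)$ of models with $\delta/4\ge\tau_k\to0$ and $J_k\ge J_0(\tau_k)$. The numbers of labels, the sets $\mathcal L$ and the replacement rules may vary freely with $k$. Let $\Gamma_k$ be the distribution of $(c,x(m))$ under $g_k$, let $r_k$ be status, and let $L_k$ be a supporting line. By compactness, every subsequence of $(\Gamma_k,L_k)$ has a convergent subsequence, with distributions converging weakly.

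**Proposition 1.** *Suppose $(\Gamma_k,L_k)\to(\Gamma,L)$ along a long-run sequence. Then:*

*(i) $(\Gamma,L)$ is a society with floor at least $\rho^*$;*

*(ii) status converges to $h_L$ on the viable displays, in the sense that*
$$\frac1{n_k}\sum_{m:\,x(m)\in I_L}|r_k(m)-h_L(x(m))|\to0;$$

*(iii) if the distribution of displays under $\Gamma$ has no atoms, then the society is coordinated, its floor equals $\rho^*$, and $\sum g_k(c,m)\,|r_k(m)-H_L(c)|\to0$.*

By Lemma 2 and $\gamma_L(x)\ge x$, every such limit satisfies
$$\operatorname{Var}_\Gamma(c)\ \ge\ \rho^*\int_{c_0}^{c_0+a}(x-c_0)^2\,d\lambda(x)\ >\ 0. \tag{3}$$
Costless labels therefore cannot displace gambling.

The proposition also restricts the shape of status. With exposed consumption, $h_L$ equals one at each end of $I_L$ that is interior to $X$, while its minimum is at most $1/2$. With concealable consumption, $h_L$ is nondecreasing on $I_L$.

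### 3.3 Status preferences

We now determine the limit when $f(c,s)=u(c)+\phi(s)$, so that $\Delta$ is constant. If $u(c)\to-\infty$ as $c\to0$, Result 2 in Appendix B gives a unique $w\in(0,c_0)$ with
$$\frac1{2w}\int_{c_0-w}^{c_0+w}u(c)\,dc-\frac{u(c_0-w)+u(c_0+w)}2=\frac\Delta2. \tag{4}$$

**Assumption 2.** *$f(c,s)=u(c)+\phi(s)$ with $\lim_{c\to0}u(c)=-\infty$. Furthermore, $\underline c<c_0-w$ and $\overline c\ge2c_0$.*

**Proposition 2.** *Suppose Assumption 2 holds and consumption is exposed. Along every long-run sequence, the joint distribution of consumption and status converges to the following limit. Consumption is uniform on $[c_0-w,c_0+w]$, and status is*
$$r=1-\frac{u(c)-\chi(c)}{\Delta},$$
*where $\chi$ is the affine function that agrees with $u$ at $c_0\pm w$.*

Status is thus strictly convex in consumption and equals one at both extremes. Neither the wealth hierarchy nor its reverse is selected. Poverty is costly to reach through fair gambles, just as wealth is, so either can command deference. A society that honours only wealth leaves some low levels unused, and a change in the conventions concerning them is enough to upset it.

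Concealment removes this symmetry, because looking poor becomes free.

**Proposition 3.** *Suppose Assumption 2 holds and consumption is concealable. There is a unique pair $(t,y)$ with $\underline c<t<c_0<y<2c_0-\underline c$ such that*
$$t+\frac{(y-t)^2}{2(y-\underline c)}=c_0,\qquad \int_t^y\bigl(u'(t)-u'(z)\bigr)\frac{z-\underline c}{y-\underline c}\,dz=\frac\Delta2. \tag{5}$$
*Along every long-run sequence, the joint distribution of display, consumption and status converges to the following limit. The display $x$ is uniform on $[\underline c,y]$, consumption is $c=\max\{x,t\}$, and status is*
$$r=1-\frac1\Delta\int_c^y\bigl(u'(t)-u'(z)\bigr)\,dz. \tag{6}$$

A positive fraction of the population consumes $t$ and uses understated displays as labels. Everybody else displays all of their consumption.

Let $G$ be the limiting distribution function of consumption. It is affine on $[t,y]$, where (6) is strictly increasing and strictly convex. On this interval fitness therefore takes the rank-dependent form
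$$u(c)+\phi(\underline s)+\Delta\,R(G(c)),$$
with $R$ strictly increasing and strictly convex. This is a reduced form at the long-run distribution, obtained without assuming that richer individuals lead.

## 4 Discussion

**Labels & gambles.** Suppose consumption is exposed, $c_0$ is a level, and $K$ is large and odd. Let everybody keep $c_0$ and draw a label uniformly. Let each of these messages lead half of the others and all unused messages. This is an equilibrium of the one-generation game, with no risk and almost no miscoordination.

By (3), it does not survive in the long run. It relies on conventions towards consumption levels that never occur, and nothing preserves those conventions. Extra labels multiply the messages at every level by the same factor, so they leave the selection criterion unchanged.

**Hierarchy & welfare.** Suppose consumption is exposed and $u''=-A$ over the relevant range. Proposition 2 gives
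$$w^2=\frac{3\Delta}{2A},\qquad r=\frac14+\frac34\Bigl(\frac{c-c_0}{w}\Bigr)^2 .$$
The variance of consumption is $\Delta/(2A)$. Under the wealth hierarchy, the equilibrium distribution function is $A(c-c_1)^2/(2\Delta)$ on its support, where $c_1$ is the lowest consumption. Its variance is $\Delta/(9A)$. The selected society thus loses four and a half times as much fitness to risk.

Its norm is also intransitive. Three individuals form a cycle with limiting probability $1-3\,\mathbb E[r^2]=1/10$.

**Scope.** The results concern long-run frequencies in the process of Section 2. They do not bear on the neutral stability of the equilibria in Staab (2020), and waiting times can be exponential in $N$. The order of limits matters for the proofs, which do not cover exact adjustment with $\tau=0$. Uniformity reflects the even spacing of levels, and Proposition 3 depends on the lowest possible display $\underline c$. Without Assumption 2, Proposition 1 still holds, but uniqueness of the limit is not claimed.

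## Appendix A: Proofs

In the proofs of Lemmas 3–5, $o(1)$ denotes a term that vanishes as $J\to\infty$, uniformly in $K$ and in the norms, lotteries and sets involved. We use two standard results.

- *Hoeffding (1963).* For independent $Y_i\in[0,1]$, the probability that $|\sum a_i(Y_i-\mathbb EY_i)|>\eta$ is at most $2\exp(-2\eta^2/\sum a_i^2)$.
- *Gale (1957).* In a finite bipartite network with unlimited capacities, all demands can be met if every set of demanders asks for no more than the total supply adjacent to it.

**Proof of Lemma 1.** (i) By linear programming duality, the maximum of $\sum g'\pi$ over lotteries equals the minimum of $L(c_0)$ over affine $L\ge\pi$. This gives the equivalence. A supporting line is uniformly bounded below at $\underline c$ and $\overline c$, and above at $c_0$. Its coefficients are therefore uniformly bounded.

(ii) Each pair of distinct messages has one leader, which gives the identity. Since $\pi\le\overline f(c)-\delta(1-r)$, Jensen's inequality then bounds $\bar\pi$.

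Let $E=\{m:r(m)>z\}$ and $p=g(E)$. Counting pairs inside $E$ and pairs that leave it gives $\sum_E g\,r\le p^2/2+p(1-p)$. Hence
$$\sum g\,(r-z)^+\le(1-z)p-p^2/2\le(1-z)^2/2.\qquad\square$$

**Proof of Lemma 2.** In any society,
$$L(c_0)=\int\bigl(\overline f-(1-H_L)\Delta\bigr)\,d\Gamma\le\overline f(c_0)-\delta/2. \tag{7}$$
Together with $L\ge\underline f$, this bounds the slope of $L$. So $L<\overline f$ on a fixed neighbourhood of $c_0$, which proves the first claim. A floor is at most $1/\lambda(I_L)$, so $\rho^*<\infty$.

We now construct a coordinated society with a positive floor. Let $t$ range over a closed neighbourhood of $c_0$ that is an interval inside $(\underline c,\overline c)$, and let $\theta\in[0.45,0.55]$. Let $L$ be the tangent to $\underline f+\theta\Delta$ at $t$. Then $t_L=t$ and $\min H_L=\theta$.

The concave function $\overline f-L$ is at least $0.45\delta$ at $t$. So the endpoints of $I_L$ are continuous in $(t,\theta)$, and $\lambda(I_L)$ is bounded away from zero. Put $\bar\Lambda=\Lambda_L/\lambda(I_L)$. For small $p>0$, the continuous map
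$$(t,\theta)\mapsto\frac1{1-p}\Bigl(c_0-p\int c\,d\bar\Lambda,\ \ \frac12-p\int H_L\,d\bar\Lambda\Bigr)$$
sends the rectangle into itself and has a fixed point by Brouwer's theorem. At this point, let $\Gamma$ put mass $1-p$ on $(t,t)$ and spread the rest according to $\bar\Lambda$. Then mean consumption is $c_0$, the mean of $H_L$ is $1/2$, and $c=\gamma_L(x)$ almost surely.

It remains to check (2).

- For $z\le0.45$, its left side is $1/2-z\le(1-z)^2/2$.
- For $0.45\le z\le0.6$, it is at most $0.05\le(1-z)^2/2$.
- For $z\ge0.6$, the atom contributes nothing. If $x\in I_L$ and $h_L(x)>z$, then $\gamma_L(x)=x$ and $0\le\overline f(x)-L(x)<(1-z)\max\Delta$. By concavity and the lower bound at $t$, such points have total length $O(1-z)$. The left side is therefore $O(p(1-z)^2)$, with a constant independent of $(t,\theta)$.

Thus (2) holds for small $p$, and the floor is positive. $\square$

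**Proof of Lemma 3.** By Kakutani's theorem there is an exact equilibrium $g$ among all lotteries. It has a supporting line $L$ with $\pi=L$ on its support.

Draw $\lfloor\sqrt n\rfloor-1$ outcomes independently from $g$. Consider the status of each message, the probability of each message, and mean consumption. By Hoeffding's inequality and a union bound, for large $n$ some empirical distribution reproduces all $2n+1$ quantities to within $n^{-1/5}$.

Restore the mean by mixing in one outcome with consumption $\underline c$ or $\overline c$, with weight $O(n^{-1/5})$. Then pass to a nearby member of $\mathcal L$ without enlarging the support. The result uses at most $\sqrt n$ messages. All fitness values have changed by $o(1)$, and all but $o(1)$ of the mass lies on the support of $g$. Hence $\pi\le L+o(1)$ and $\bar\pi\ge L(c_0)-o(1)$, so Lemma 1 applies. $\square$

**Proof of Lemma 4.** Choose a coordinated society $(\Gamma,L)$ with floor $\rho_1>\rho$. Divide $I_L$ into intervals $A_i$ of equal length $\epsilon$, called cells. Let $p_i\ge\rho_1\lambda(A_i)$ be the probability under $\Gamma$ that the display lies in $A_i$. Let $h_i$ be the conditional mean of $h_L$ on that cell. Call a quantity *small* if it can be made arbitrarily close to zero by taking first $\epsilon$ small and then $J$ large, uniformly in $K$, $T$ and $S$.

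*Step 1: roles between cells.* Give cell $i$ the demand $p_ih_i$. Give each pair of distinct cells a supply $p_ip_j$, available to either member. Give each cell a private supply $p_i^2/2$.

A set of cells with total probability $p$ is adjacent to supply $p-p^2/2$. By (2) with $z=1-p$, its demand is at most $(1-p)p+p^2/2=p-p^2/2$. So all demands can be met. Total demand and total supply both equal $1/2$, so all supply is used. The resulting shares $W_{ij}\in[0,1]$ satisfy
$$W_{ij}+W_{ji}=1,\qquad\sum_jW_{ij}p_j=h_i. \tag{8}$$

*Step 2: the lottery.* Spread $p_i$ evenly over the messages whose level lies in $A_i$. Pair each such message $m$ with a level nearest to $\gamma_L(x(m))$, which is compatible with $x(m)$. Since $\gamma_L$ is Lipschitz, mean consumption differs from $c_0$ by a small amount.

By Lemma 2 and the positive floor, $\Gamma$ puts mass on consumption above $c_0$, and hence also below it. So on each side of $c_0$ there is a cell whose assigned consumption stays a fixed distance from $c_0$. Restore the mean by mixing in a small weight of the even distribution on one of these cells. Let $g^*\in\mathcal L$ approximate the result without enlarging its support.

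A cell contains $n(\lambda(A_i)+o(1))$ messages. Hence, for small $\epsilon$ and large $J$,
$$\rho/n\le g^*(m)\le C_\epsilon/n\quad\text{if }x(m)\in I_L,\qquad g^*(m)=0\quad\text{otherwise},$$
where $C_\epsilon$ does not depend on $n$. In addition, $\sum_i|g^*(A_i)-p_i|$ is small, and so is $g^*(S)\le C_\epsilon/\sqrt n$.

*Step 3: the norm.* Independently for each pair of used messages, in cells $i$ and $j$, let the first lead with probability $W_{ij}$. Orient all other pairs arbitrarily. Since $\sum g^*(m)^2\le C_\epsilon/n$, Hoeffding's inequality gives a realisation in which the status of every used message is within $n^{-1/4}$ of its expectation. By (8) and the uniform continuity of $h_L$, the difference $r(m)-h_L(x(m))$ is then small for every used $m$.

Now overwrite the pairs involving $S$ as required by (i) and (ii), and call the result $T^*$. This changes the status of a message outside $S$ by at most $g^*(S)$. Messages in $S$ have status at most $g^*(S)$.

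*Step 4: verification.* Take any norm that agrees with $T^*$ on pairs of used messages. Used messages have the same status as under $T^*$.

- For a used $m\notin S$ and any compatible $c$, we have $h_L(x(m))\le H_L(c)$. So $\pi(c,m)\le L(c)$ up to a small error. At the assigned consumption, $\pi-L$ is small.
- For a used $m\in S$, the same upper bound follows from $H_L\ge0$.
- For an unused $m$, we have $\pi(c,m)\le\overline f(c)<L(c)$ whatever the norm.

Hence, up to small errors, $\pi\le L$ and $\bar\pi\ge L(c_0)$. By Lemma 1 the state is $\rho$-secure.

Finally, against a lottery that uses only $S$, each outcome with a message outside $S$ earns $\overline f(c)$. Up to a small error, $g^*$ therefore earns
$$\int\overline f\,d\Gamma=L(c_0)+\int(1-H_L)\Delta\,d\Gamma\ge\underline f(c_0)+\delta/2 .$$
This gives (iii). $\square$

**Proof of Lemma 5.** Choose $\rho_1\in(\rho,\rho^*)$, take $n>\rho_1$, and let $Z$ be the set of $\rho_1$-secure states. The chain can leave $Z$ only if some used message is not drawn. This has probability at most $n(1-\rho_1/n)^N$ per generation.

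Let $(g,T)$ violate the conclusion. It is not in $Z$, because in $Z$ a message with $g(m)\le\rho/n$ is unused. We construct a path from $(g,T)$ into $Z$.

By hypothesis, $g$ is not a $\tau$-equilibrium under some $T'$. Either $T'=T$, which can follow any draw, or $T'=T^m$ with $g(m)\le\rho/n$, which can follow any draw that misses $m$. The required draw has probability at least $(1-\rho/n)^N$. All later moves below are possible after any draw.

*Equilibrium adjustment.* Move to $(\hat g,T')$, with $\hat g$ from Lemma 3. Apply Lemma 4 with $\rho_1$, the norm $T'$, and the set $S$ of messages used by $\hat g$. The next norm can be $T^*$.

Since $|S|\le\sqrt n$, there are messages outside $S$ whose levels lie on opposite sides of $c_0$ and within $o(1)$ of it. The lottery on two such messages, with consumption equal to display, earns $\overline f(c_0)-o(1)$ against $\hat g$. By Lemma 1(ii), it gains more than $\tau$. So $\hat g$ is replaced, and its replacement can be $g^*$.

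*Invasion.* Move to $(g_1,T')$, where $g_1$ is an extreme best reply to $g$. Choose two messages unused by $g_1$: a message $m_1$ whose level exceeds $c_0$ by $o(1)$, and a message $m_2$ with level below $(\underline c+c_0)/2$. Let $g_2$ be the lottery on these messages with consumption equal to display. It puts weight $1-o(1)$ on $m_1$.

The next norm can make $m_1$ and $m_2$ lead the messages of $g_1$. Then $g_2$ gains at least $\delta/2-o(1)>\tau$ and can invade. Against itself, $g_2$ earns at most $\underline f(c_0)+o(1)$ under any norm, because $m_1$ has status $o(1)$.

Now apply Lemma 4 with $\rho_1$, the current norm and $S=\{m_1,m_2\}$. The next norm can be $T^*$. Under it, $g^*$ gains at least $\delta/3-o(1)>\tau$ and can invade.

*Conclusion.* The chain reaches $Z$ after $j\in\{2,3\}$ generations with probability at least $q(1-\rho/n)^N$. Here $q>0$ does not depend on $N$, because there are finitely many possible sets of drawn messages. For the stationary chain $(\xi_i)$,
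$$\mu_N(g,T)\,q(1-\rho/n)^N\le\Pr(\xi_0\notin Z,\ \xi_j\in Z)=\Pr(\xi_0\in Z,\ \xi_j\notin Z)\le3n(1-\rho_1/n)^N .$$
Since $\rho_1>\rho$, it follows that $\mu_N(g,T)\to0$. $\square$

**Proof of Proposition 1.** Put $e_k=(L_k-\pi_k)/\Delta\ge0$. By (1) and Lemma 1,
$$H_{L_k}(c)=r_k(m)-\frac{\kappa(c)}{\Delta(c)}g_k(m)+e_k(c,m),\qquad\sum g_ke_k\le\tau_k/\delta. \tag{9}$$
Also, $H_{L_k}\to H_L$ uniformly.

*Step 1: the limit is a society.* Compatibility and the mean pass to the limit. Since $(H_{L_k}-z)^+\le(r_k-z)^++e_k$, Lemma 1(ii) gives (2). Every nondegenerate subinterval of $X$ contains the levels of messages whose probability tends to zero. Applying (9) to them with $c=x(m)$ gives $H_L\ge0$.

*Step 2: rare messages.* Let $\rho_k=\rho^*/(1+\tau_k)$, and call $m$ *rare* if $g_k(m)\le\rho_k/n_k$. Suppose that along a subsequence $m_k$ is rare and $x(m_k)\to x$. By Lemma 5, $g_k$ has a supporting line $L_k'$ under $T_k^{m_k}$. Along a further subsequence, $L_k'\to L'$.

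Promoting $m_k$ gives it status $1-o(1)$. Therefore
$$L'(c)\ge\overline f(c)\quad\text{for every }c\text{ compatible with }x. \tag{10}$$
The promotion changes the fitness of all other messages by $o(1)$, and $g_k(m_k)\to0$. Under $g_k$, each supporting line is within $\tau_k$ in mean of the corresponding fitness function. It follows that $\sum g_k|L_k'-L_k|\to0$. So $L'(c)=L(c)$ holds $\Gamma$-almost surely.

We claim that consumption is not constant under $\Gamma$. Otherwise $x\le c=c_0$ almost surely. Every nondegenerate closed interval in $(c_0,\overline c]$ would then contain the levels of rare messages for large $k$. By (7) and (10), there would be points $x$ arbitrarily close to $c_0$, and lines $L'$, with
$$L'(x)\ge\overline f(x),\qquad L'(c_0)=L(c_0)\le\overline f(c_0)-\delta/2 .$$
This contradicts the bound on slopes in Lemma 1.

Hence $L'$ and $L$ agree at two points, so $L'=L$. By (10), $x$ is not in the interior of $I_L$. Thus, for each closed interval $U$ in the interior of $I_L$ and all large $k$, no message with level in $U$ is rare.

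*Step 3: light messages.* Fix a sequence $\eta_k\to0$. Call $m$ *light* if $x(m)\in I_L$ and $g_k(m)\le\eta_k$. For light $m$, applying (9) at a level nearest to $\gamma_L(x(m))$ gives $r_k(m)\le h_L(x(m))+o(1)$, uniformly. For every compatible level $c$, we also have
$$h_L(x(m))\le H_L(c)\le r_k(m)+e_k(c,m)+o(1).$$
Consequently,
$$\sum_{(c,m):\ m\text{ light}}g_k(c,m)\Bigl(|r_k(m)-h_L(x(m))|+|H_L(c)-h_L(x(m))|\Bigr)\to0. \tag{11}$$

*Step 4: conclusion.* Take $\eta_k=n_k^{-1/2}$ and $U$ as in Step 2. All but at most $\sqrt{n_k}$ messages with level in $U$ are light. Scale the outcomes of each such light message down to total mass $\rho_k/n_k$, and discard all other outcomes.

This gives a measure dominated by $g_k$ whose displays converge to $\rho^*\lambda$ restricted to $U$. By (11), each of its limit points is concentrated where $H_L(c)=h_L(x)$, that is, where $c=\gamma_L(x)$. Letting $U$ exhaust the interior of $I_L$ gives $\Gamma\ge\rho^*\Lambda_L$, which is (i). Applying (11) to the same dominated measure gives (ii).

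If displays have no atoms, we may take $\eta_k=\max_m g_k(m)\to0$. The mass of messages with level outside $I_L$ then also tends to zero. So (11) gives $c=\gamma_L(x)$ almost surely, together with the convergence claimed in (iii). Lemma 1(ii) yields $\int H_L\,d\Gamma=1/2$. The society is coordinated, so its floor is at most $\rho^*$. $\square$

**Proof of Proposition 2.** Let $I^*=[c_0-w,c_0+w]$, $L^*=\chi+\phi(\overline s)$ and $\psi^*=1-H_{L^*}=(u-\chi)/\Delta$. On $I^*$, the function $\psi^*$ is concave and nonnegative, and its average is $1/2$ by (4). Outside $I^*$ it is negative. By Result 1, the uniform distribution on $I^*$ and the line $L^*$ form a coordinated society. Its floor is $1/\lambda(I^*)$.

By Proposition 1, it suffices to show that no other society has a floor this high. Let $(\Gamma,L)$ have floor at least $1/\lambda(I^*)$. Write $I=I_L=[y_-,y_+]$ and $\psi=1-H_L$. The distribution $G$ of consumption is supported on $I$, and
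$$2w\,G=\mathrm{Leb}|_I+\nu$$
for some nonnegative measure $\nu$.

It follows that $G$ first-order dominates the uniform distribution on $[y_+-2w,y_+]$, so $c_0\ge y_+-w$. Likewise $c_0\le y_-+w$. Thus $I\subseteq I^*$. In particular, $I$ is interior to $X$ and $\psi(y_\pm)=0$.

Put $\alpha=y_--(c_0-w)$, $\beta=(c_0+w)-y_+$ and $\ell=y_+-y_->0$. Suppose that $\alpha+\beta>0$. The measures $2wG$ and $\mathrm{Leb}|_{I^*}$ have the same mass and mean. With $D=(\beta^2-\alpha^2)/2$, this gives
$$P:=\int(c-y_-)\,d\nu=\beta\ell+D,\qquad Q:=\int(y_+-c)\,d\nu=\alpha\ell-D .$$
Both are nonnegative, and
$$PQ=\alpha\beta\ell^2+D\ell(\alpha-\beta)-D^2\le\alpha\beta\ell^2 .$$
Let $\sigma_-=\psi'(y_-)>0$ and $\sigma_+=-\psi'(y_+)>0$. As $\psi$ lies below its tangents,
$$\int\psi\,d\nu\le\min\{\sigma_-P,\ \sigma_+Q\}\le\ell\sqrt{\sigma_-\sigma_+\alpha\beta}\le\frac\ell2(\sigma_-\alpha+\sigma_+\beta). \tag{12}$$

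Next, let $b_\pm=-\psi(c_0\pm w)\ge0$. Strict concavity gives $b_-+b_+>\sigma_-\alpha+\sigma_+\beta$. Concavity also gives $\int_{I^*\setminus I}\psi\ge-(\alpha b_-+\beta b_+)/2$. Now $\psi^*$ equals $\psi$ minus its chord over $I^*$, and $2w=\ell+\alpha+\beta$. Using (12), we obtain
$$w=\int_{I^*}\psi^*=\int_{I^*}\psi+w(b_-+b_+)\ \ge\ \int_I\psi+\frac\ell2(b_-+b_+)\ >\ \int_I\psi+\int\psi\,d\nu=2w\int\psi\,dG .$$
Thus $\int H_L\,dG>1/2$, contradicting (2) at $z=0$. Hence $I=I^*$, $\nu=0$ and $L=L^*$. $\square$

**Proof of Proposition 3.** *Existence.* Let $x$ be uniform on $[\underline c,y]$. The first equation in (5) says $\mathbb E\max\{x,t\}=c_0$. For $y\in[c_0,2c_0-\underline c]$, it has a unique solution $t(y)\in[\underline c,c_0]$. This solution is continuous in $y$ and falls strictly from $c_0$ to $\underline c$.

By Fubini's theorem, the integral in the second equation is the mean of $u(c)-u(y)+u'(t)(y-c)$ at $c=\max\{x,t\}$. It is zero at $y=c_0$. At $y=2c_0-\underline c$, it is at least the mean gap between $u$ and its chord over $[\underline c,y]$. That gap exceeds $\Delta/2$ by Result 2, since $c_0-\underline c>w$. So (5) has a solution $(t,y)$ in the stated range.

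Put $L^*(c)=\overline f(y)+u'(t)(c-y)$. Then $H_{L^*}$ is the right side of (6), $t_{L^*}=t$ and $I_{L^*}=[\underline c,y]$. On this interval, $1-h_{L^*}$ is concave and nonnegative, with average $1/2$. By Result 1, the distribution in the proposition and the line $L^*$ form a coordinated society. Its floor is $1/\lambda([\underline c,y])$.

*Uniqueness.* Let $(\Gamma,L)$ be a society with a floor at least this high. Write $I_L=[\underline c,y_1]$ and $t_1=t_L\le y_1$. Total mass is one, so $d:=y-y_1\ge0$. Hence $y_1<\overline c$, which implies $H_L(y_1)=1$.

The measure $(y-\underline c)\Gamma$ is the image of $\mathrm{Leb}|_{[\underline c,y_1]}$ under $x\mapsto(\max\{x,t_1\},x)$, plus a remainder of mass $d$. On the remainder, $c\le y_1$.

Suppose $d>0$. Then
$$(y-\underline c)c_0\le\int_{\underline c}^{y_1}\max\{x,t_1\}\,dx+d\cdot y_1<\int_{\underline c}^{y}\max\{x,t_1\}\,dx,$$
so $t_1>t$. Thus $t_1$ is interior to $X$, and $L$ has slope $u'(t_1)$. It follows that
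$$\Delta\,(1-H_L(c))=\int_c^{y_1}\bigl(u'(t_1)-u'(z)\bigr)\,dz,$$
which is largest at $c=t_1$. Bounding the contribution of the remainder by this maximum gives
$$\begin{aligned}(y-\underline c)\,\Delta\int(1-H_L)\,d\Gamma&\le\int_{t_1}^{y_1}\bigl(u'(t_1)-u'(z)\bigr)(z-\underline c+d)\,dz\\&=\int_{t_1+d}^{y}\bigl(u'(t_1)-u'(z-d)\bigr)(z-\underline c)\,dz\\&<\int_t^y\bigl(u'(t)-u'(z)\bigr)(z-\underline c)\,dz=(y-\underline c)\frac\Delta2 .\end{aligned}$$
The strict inequality uses that $u'$ is strictly decreasing. This contradicts (2) at $z=0$.

Hence $d=0$ and there is no remainder. The mean then forces $t_1=t$, and so $L=L^*$. If (5) had two solutions, applying this argument to the one with the larger $y$ would show that they coincide. Convergence follows from Proposition 1(i) and (iii). $\square$

## Appendix B: Additional Results

The first result is a form of Favard's (1933) inequality.

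**Result 1.** *Let $\psi\ge0$ be continuous and concave on a compact interval, let $x$ be uniform on that interval, and suppose $\mathbb E\psi(x)=1/2$. Then $\psi\le1$, and $\mathbb E(1-\psi(x)-z)^+\le(1-z)^2/2$ for $0\le z\le1$.*

*Proof.* Let $M=\max\psi$ and $F(v)=\Pr(\psi(x)\ge v)$. The region between the axis and the graph of $\psi$ is convex, so $F$ is concave on $[0,M]$. Also $F(0)=1$ and $\int_0^MF=1/2$. Since $F(v)\ge1-v/M$, we obtain $M\le1$.

The function $F(v)-(1-v)$ vanishes at zero, is concave on $[0,M]$, and is nonpositive on $(M,1]$. It is therefore first nonnegative and then nonpositive. Its integral over $[0,1]$ is zero, so its integral over each $[0,b]\subseteq[0,1]$ is nonnegative. Hence $\mathbb E(b-\psi(x))^+=\int_0^b(1-F)\le b^2/2$. Take $b=1-z$. $\square$

**Result 2.** *Let $u$ be continuously differentiable and strictly concave, with $u(c)\to-\infty$ as $c\to0$. The left side of (4) increases continuously and strictly from $0$ to $\infty$ as $w$ runs over $(0,c_0)$.*

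*Proof.* Put $v(b)=(u(c_0+b)+u(c_0-b))/2$, which is strictly decreasing and strictly concave on $[0,c_0)$. The left side of (4) is $\int_0^1(v(zw)-v(w))\,dz$. It tends to zero with $w$, and its derivative $\int_0^1(zv'(zw)-v'(w))\,dz$ is positive. By concavity it is at least $(v(0)-v(w))/2$, which diverges as $w\to c_0$. $\square$
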